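# Exact Disturbance Bounds for Generic Lossless Power Systems under Tight Frequency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Fluctuating generation exposes a power grid to disturbances of which little is known except their magnitude. Lee, Aolaritei, Vu and Turitsyn gave a small-gain condition that is sufficient for a lossless grid to keep synchronism and respect its frequency limits under all such disturbances. We refine it into a sequence of tests computed by convolutions with the same impulse responses. Each test accepts every disturbance bound that their condition accepts. Consider any connected lossless network with equilibrium line angles below $\pi/2$. For almost every choice of inertia and damping, and every disturbance magnitude $\varepsilon$ below a threshold, the $k$-th refinement encloses the true worst-case frequency deviation in an interval of length at most $(K\varepsilon)^{k+2}$. For these networks, the limiting test is necessary and sufficient whenever a frequency limit is sufficiently tight. The constant $K$ and the thresholds depend on the network.

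## I. Introduction

A system operator must keep the generators synchronized and their frequencies inside the band allowed by the protection relays. Both tasks become harder as inertia declines and as wind, solar and large electronic loads add fluctuations of unknown shape. The operator therefore needs to know how large these fluctuations may be. An overestimate is unsafe, while an underestimate wastes capacity.

Earlier work falls into three groups. The first restricts the waveform, to steps [2], [3] or to periodic signals [4], [5]. The second allows every bounded waveform and replaces the nonlinearity by inequalities that it satisfies. It includes the small-gain certificate of Lee, Aolaritei, Vu and Turitsyn [1, Theorem 3], which is our starting point, as well as Lyapunov certificates [6], integral quadratic constraints [7] and incremental gains of positive Lur'e systems [8]. These conditions are sufficient only. The third group keeps the nonlinear dynamics. It uses hierarchies of convex programs of growing size [9], or families of extremal trajectories that trace the boundary of a reachable set or of its convex hull [10], [11].

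This paper turns the certificate of [1] into one that is also necessary, for generic networks and tight frequency limits. The time horizon is infinite, the disturbances are arbitrary bounded signals, and no gridding or branching in the state space is used.

The method encloses the worst trajectory instead of all trajectories. A bound on the angles gives a bound on the sensitivity of the frequency to the disturbance. Where this sensitivity has a definite sign, the worst disturbance is known, which in turn sharpens the bound on the angles.

Several ingredients are classical. The iteration is the method of successive approximations [13] for the maximum principle [12], combined with the monotonicity test of interval optimization [14]. Interval enclosures of extremals appear in [15]. Simple zeros of the switching function are a standard hypothesis in finite-horizon bang-bang theory [16], [17]. The idea that small inputs make a nonlinear problem tractable goes back at least to [18], [19]. What must be shown here is that the enclosures contract on an infinite horizon, and that power networks have the required nondegeneracy.

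There are three contributions. First, we give tests that contain the condition of [1] and bound the worst case from both sides (Theorems 1 and 2). Second, we show that one refinement is exact to second order in the disturbance magnitude, whereas at least half of the second-order term in [1] is unnecessary (Theorem 3). Third, we prove the main result: for almost all inertia and damping coefficients, the tests converge geometrically for small disturbances, and their limit is necessary and sufficient for tight frequency limits (Theorems 4 and 5). We know of no earlier exact test of this kind for nonlinear multi-machine networks.

Section II states the problem and Section III constructs the iteration. Section IV contains the theorems. Section V treats computation, Section VI gives an example, and Section VII concludes.

## II. System Model and Problem Formulation

The grid is a connected graph with $n\ge2$ buses, $\ell$ lines and incidence matrix $E=[E_G^T\ E_L^T]^T$. The subscripts refer to the generators $\mathcal G\neq\emptyset$ and to the loads. Absolute values and inequalities are element-wise, and $\|\cdot\|$ is the maximum norm. The letter $C$, without a subscript, denotes positive constants that depend only on the network and may change from line to line.

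### A. Power System Model

We use the lossless structure-preserving model with governors from [1]:

$$
\begin{aligned}
M\ddot\delta_G+D_G\dot\delta_G+E_G\Phi\sin(E^T\delta)&=p,\\
D_L\dot\delta_L+E_L\Phi\sin(E^T\delta)&=P_L+u_L,\\
T\dot p+p+R^{-1}\dot\delta_G&=P_G+u_G .
\end{aligned}\tag{1}
$$

The matrices $M$, $D=\operatorname{diag}(D_G,D_L)$, $T$, $R$ and $\Phi$ are diagonal and positive. Throughout, the system starts at an equilibrium whose line angles $\varphi^*=E^T\delta^*$ satisfy $|\varphi_e^*|<\pi/2$. We write $\omega=\dot\delta_G$ and $L=E\Phi\operatorname{diag}(\cos\varphi^*)E^T$.

### B. Lur'e System Representation

Let $x$ be the deviation of $(\delta_G,\omega,\delta_L,p)$ from equilibrium. With $y=\omega$ and $z=E^T\delta-\varphi^*$, the model becomes

$$
\dot x=Ax+B_v\psi(z)+B_uu,\qquad y=C_yx,\qquad z=C_zx,\qquad x(0)=0. \tag{2}
$$

Here $A$ is the Jacobian at equilibrium. The nonzero blocks of $B_v$ are $-M^{-1}E_G\Phi$ and $-D_L^{-1}E_L\Phi$, those of $B_u$ are $T^{-1}$ and $D_L^{-1}$, and

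$$
\psi_e(z_e)=\sin(\varphi_e^*+z_e)-\sin\varphi_e^*-z_e\cos\varphi_e^* .
$$

Note that $\psi_e(0)=\psi_e'(0)=0$ and $|\psi_e''|\le1$.

### C. Problem Formulation

Fix frequency limits $\bar y>0$. A vector $\bar u\ge0$ is *admissible* if there is a $\bar z$ such that every measurable $u$ with $|u(t)|\le\bar u$ gives $|z(t)|\le\bar z$ and $|y(t)|\le\bar y$ for all $t\ge0$. This is the constrained input constrained output property of [1].

A *target* is a vector $c$ such that $c^T$ or $-c^T$ is a row of $C_y$ (a frequency target) or of $C_z$ (an angle target). Its *limit* $\bar c$ is the corresponding entry of $\bar y$ or $\bar z$. Its *true peak* is

$$
Y_c(\bar u)=\sup\{c^Tx(t):\ t\ge0,\ |u|\le\bar u\}.
$$

**Problem formulation.** Compute the true frequency peaks and decide which vectors $\bar u$ are admissible.

## III. Definitions and Preliminaries

A uniform shift of all angles is annihilated by $A$, $C_y$ and $C_z$, so states may be taken modulo this shift. Define the impulse responses

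$$
h_u(t)=C_ze^{At}B_u,\quad h_v(t)=C_ze^{At}B_v,\quad g_u(t)=B_u^Te^{A^Tt}c,\quad g_v(t)=B_v^Te^{A^Tt}c .
$$

**Lemma 1.** Modulo the shift, $\|e^{At}\|\le Ce^{-\alpha t}$ for some $\alpha>0$. If $c^T$ is a row of $C_y$, then

$$
\int_0^\infty g_v=0,\qquad \int_0^\infty g_{u,j}=\frac1\Sigma\quad\text{for every bus }j,\qquad \Sigma=\sum_jD_j+\sum_{j\in\mathcal G}R_j^{-1}.
$$

*Proof.* In deviation variables, $\frac12(\omega^TM\omega+\delta^TL\delta+p^TRTp)$ is positive definite modulo the shift. Along $\dot x=Ax$ its derivative is $-\dot\delta^TD\dot\delta-p^TRp$. If this vanishes identically, then $\dot\delta=0$, $p=0$ and $L\delta=0$. LaSalle's principle gives the decay.

Under constant $u$ and $v$, all buses of the system $\dot x=Ax+B_vv+B_uu$ therefore approach a common frequency $\omega_\infty$. Summing the power balances cancels the line flows and gives $\Sigma\,\omega_\infty=\sum_ju_j$. ∎

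The gain matrices are $\gamma_{a,b}=\int_0^\infty|C_ae^{At}B_b|\,dt$ for $a\in\{y,z\}$ and $b\in\{u,v\}$. The diagonal matrix $\gamma_\psi(\bar z)$ has entries $\sup_{0<|s|\le\bar z_e}|\psi_e(s)/s|$. Theorem 3 of [1] states that $\bar u$ is admissible if

$$
\gamma_{z,u}\bar u+\gamma_{z,v}\gamma_\psi(\bar z)\bar z<\bar z, \tag{3a}
$$

$$
\gamma_{y,u}\bar u+\gamma_{y,v}\gamma_\psi(\bar z)\bar z\le\bar y. \tag{3b}
$$

We will also use

$$
\Psi_e(r)=|\sin\varphi_e^*|(1-\cos r)+\cos\varphi_e^*\,(r-\sin r),\qquad r\ge0 .
$$

This equals $|\psi_e(r)|$ or $|\psi_e(-r)|$, so $\Psi(\bar z)\le\gamma_\psi(\bar z)\bar z$. On $[0,\pi-|\varphi_e^*|]$ it is increasing and convex, because $\Psi_e'(0)=0$ and $\Psi_e''(r)=\sin(|\varphi_e^*|+r)$. For $|s|$ in that interval, $|\psi_e(s)|\le\Psi_e(|s|)$ and $|\psi_e'(s)|\le\Psi_e'(|s|)$.

**Definition 1 (Cut-off).** Given $\bar z>0$, a *cut-off* $f$ consists of bounded $C^1$ functions $f_e$, with bounded derivatives, that agree with $\psi_e$ on $[-\bar z_e,\bar z_e]$. We set

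$$
\hat z=\gamma_{z,u}\bar u+\gamma_{z,v}\sup|f| .
$$

The *cut-off system* is (2) with $f$ in place of $\psi$. One can make $\sup|f_e|$ arbitrarily close to the maximum of $|\psi_e|$ on $[-\bar z_e,\bar z_e]$.

We index signals by their *age* $\tau\ge0$, which is the time remaining until the output is observed. Write

$$
(h\star w)(\tau)=\int_0^\infty h(s)w(\tau+s)\,ds,\qquad (h*w)(\tau)=\int_0^\tau h(s)w(\tau-s)\,ds .
$$

**Definition 2 (History and extremal).** A *history* is a measurable pair $(u,z)$ on $[0,\infty)$ with $|u|\le\bar u$ and

$$
z=h_u\star u+h_v\star f(z). \tag{4}
$$

Its *value* for the target $c$ is $\int_0^\infty\big(g_u^Tu+g_v^Tf(z)\big)\,d\tau$. Its *adjoint* $\xi$ solves

$$
\dot\xi=(A+B_vf'(z)C_z)^T\xi,\qquad \xi(0)=c, \tag{5}
$$

where $f'(z)$ is diagonal. Put $\sigma=B_u^T\xi$ and $q=B_v^T\xi$. The history is an *extremal* if $u_j=\bar u_j\operatorname{sign}\sigma_j$ wherever $\sigma_j\ne0$.

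Variation of constants in (5) gives

$$
q=g_v+h_v^T*(f'(z)q),\qquad \sigma=g_u+h_u^T*(f'(z)q). \tag{6}
$$

By Lemma 1, histories correspond to the solutions of the cut-off system on $(-\infty,0]$ that are bounded modulo the shift, and the value is $c^Tx$ at the final instant. In particular, a trajectory that starts at equilibrium and is observed $t$ seconds later gives a history that vanishes for $\tau>t$.

**Lemma 2.** The supremum $V_c$ of the values of all histories is attained by an extremal.

*Proof.* By (4), the signals $z$ are uniformly bounded and uniformly Lipschitz. A maximizing sequence thus has a subsequence along which $u$ converges weak-$*$ and $z$ converges locally uniformly. The kernels are integrable, so (4) and the value pass to the limit.

Let $(u,z)$ be the maximizer. Let $\tilde u$ satisfy $|\tilde u|\le\bar u$ and equal $u$ outside a bounded interval. Solving the cut-off system forward with input $u+s(\tilde u-u)$, $0\le s\le1$, gives another history. By (5), the derivative of its value at $s=0$ is $\int\sigma^T(\tilde u-u)$, which must be nonpositive. Hence the sign condition holds almost everywhere, and we modify $u$ on a null set. ∎

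We now enclose the extremals. A *tube* assigns a vector of compact intervals to each age. Functions and products of intervals denote their ranges. Integrating a kernel $h$ against a tube with midpoint $m$ and radius $r$ gives the interval with midpoint $\int hm$ and radius $\int|h|r$. For an interval $I$, let $\operatorname{Sgn}I$ be $\{1\}$ if $I\subset(0,\infty)$, $\{-1\}$ if $I\subset(-\infty,0)$, and $[-1,1]$ otherwise. All these operations preserve inclusion.

**Definition 3 (Sweeps).** Let $\Lambda$ be diagonal with entries $\max_{|s|\le\hat z_e}|f_e'(s)|$, and let $\hat q$ solve the Volterra equation $\hat q=|g_v|+|h_v|^T*(\Lambda\hat q)$. Start from

$$
U^0=[-\bar u,\bar u],\qquad Z^0=[-\hat z,\hat z],\qquad Q^0=[-\hat q,\hat q].
$$

One *sweep* is the update

$$
\begin{aligned}
W^k&=f'(Z^k)\,Q^k,\\
Q^{k+1}&=g_v+h_v^T*W^k,\\
S^{k+1}&=g_u+h_u^T*W^k,\\
U_j^{k+1}&=\bar u_j\operatorname{Sgn}S_j^{k+1},\\
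Z^{k+1}&=h_u\star U^{k+1}+h_v\star f(Z^k).
\end{aligned}\tag{7}
$$

The enclosure of the value after $k$ sweeps is

$$
J_c^k=[\underline J_c^k,\overline J_c^k]=\int_0^\infty\big(g_u^TU^k+g_v^Tf(Z^k)\big)\,d\tau,\qquad J_c^\infty=\bigcap_kJ_c^k .
$$

**Lemma 3.** The tubes and the intervals $J_c^k$ are nested. Every extremal satisfies $u\in U^k$, $z\in Z^k$, $q\in Q^k$ and $\sigma\in S^{k+1}$ for all $k\ge0$. In particular, $V_c\in J_c^k$.

*Proof.* The definitions of $\hat z$ and $\hat q$ give $U^1\subseteq U^0$, $Z^1\subseteq Z^0$ and $Q^1\subseteq Q^0$. Since (7) preserves inclusion, the tubes are nested. An extremal satisfies $|z|\le\hat z$ by (4), and $|q|\le\hat q$ by (6) and the comparison principle for Volterra equations. Equations (4) and (6) and the sign condition carry these inclusions through (7). Lemma 2 gives the last claim. ∎

## IV. Input-Output Stability Analysis

We begin with sufficiency, which needs neither smallness nor genericity.

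**Theorem 1 (Sufficient Condition).** Suppose that for some $\bar z>0$, some cut-off and some $k\in\{0,1,\dots,\infty\}$,

$$
\overline J_c^k\le\bar c\qquad\text{for every target }c. \tag{8}
$$

Then $\bar u$ is admissible, with $|z|\le\bar z$. If (3a) holds, there is a cut-off with $\hat z\le\bar z$. If (3b) holds as well, then (8) holds with this cut-off for every $k$.

*Proof.* By Lemma 3, every trajectory of the cut-off system satisfies $c^Tx(t)\le V_c\le\bar c$ for all targets. Thus $|y|\le\bar y$ and $|z|\le\bar z$. The second bound gives $f(z)=\psi(z)$, so the trajectory is also the solution of (2).

Since (3a) is strict and $|\psi|\le\gamma_\psi(\bar z)\bar z$ on $[-\bar z,\bar z]$, some cut-off has $\hat z\le\bar z$. For an angle target, $\overline J_c^0$ is then at most the corresponding entry of $\hat z$. For a frequency target, it is at most the corresponding entry of the left side of (3b). Nestedness completes the proof. ∎

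On the region over which [1] optimizes, the sweeps also give a necessary condition. The reason is that (3a) implies an incremental small-gain condition.

**Theorem 2 (Two-Sided Bounds).** Assume (3a) and $|\varphi^*|+\bar z\le\pi$, and take a cut-off with $\hat z\le\bar z$. Then each input $|u|\le\bar u$ has exactly one history, and

$$
\underline J_c^k\le Y_c(\bar u)=V_c\le\overline J_c^k\qquad\text{for all }c\text{ and }k .
$$

*Proof.* Every history has $|z|\le\bar z$, so $f(z)=\psi(z)$ and $Y_c\le V_c$. Let $r$ be the element-wise supremum of $|z|$ over all histories and ages. By (4), $r\le\gamma_{z,u}\bar u+\gamma_{z,v}\Psi(r)$. Subtracting this from (3a) and using convexity,

$$
\bar z-r>\gamma_{z,v}\big(\Psi(\bar z)-\Psi(r)\big)\ge\gamma_{z,v}\Psi'(r)(\bar z-r)\ge0 .
$$

Hence the nonnegative matrix $\gamma_{z,v}\Psi'(r)$ has spectral radius less than one. For two histories with the same input, $d=\sup_\tau|z-\tilde z|$ satisfies $d\le\gamma_{z,v}\Psi'(r)d$. Therefore $d=0$.

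Given $u$, set it to zero for $\tau>t$. The resulting history comes from a trajectory of (2), so its value is at most $Y_c$. As $t\to\infty$, a subsequence converges, as in Lemma 2, to a history with input $u$. By uniqueness every history is such a limit, so $V_c\le Y_c$. ∎

We next study the accuracy of the bounds. Put $\varepsilon=\|\bar u\|>0$. From here on, *small* means $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on the network and meets the finitely many requirements below. For small $\varepsilon$ we make the *standard choice*

$$
\bar z_e=(1+\|\gamma_{z,u}\|)\,\varepsilon,\qquad \sup|f_e|\le\bar z_e^2 .
$$

This is possible because $|\psi_e(s)|\le s^2/2$. The hypotheses of Theorem 2 then hold. On every tube $Z^k$ we have $f=\psi$, $|f'|\le C\varepsilon$ and $|f''|\le1$.

Let $w=|h_u|^T*(\Lambda\hat q)$. Gronwall's inequality gives $\|\hat q(\tau)\|\le Ce^{-(\alpha-C\varepsilon)\tau}$. For small $\varepsilon$ and $k\ge1$, it follows that

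$$
\|\hat q(\tau)\|\le Ce^{-3\alpha\tau/4},\qquad \|w(\tau)\|\le C\varepsilon e^{-3\alpha\tau/4},\qquad S^k\subseteq[g_u-w,\ g_u+w]. \tag{9}
$$

Fix a direction $\bar u_0\ge0$ with $\|\bar u_0\|=1$, and let $c^T$ be row $i$ of $C_y$. The worst input of the linearized system is $u_j^\circ=\bar u_{0,j}\operatorname{sign}g_{u,j}$, with angle response $z^\circ=h_u\star u^\circ$. Define

$$
\kappa_e=-\tfrac12\sin\varphi_e^*\;g_{v,e}\,(z_e^\circ)^2,\qquad \beta^\pm=\sum_e\int_0^\infty\max(\pm\kappa_e,0)\,d\tau,
$$

$$
\gamma=(\gamma_{y,u}\bar u_0)_i,\qquad \beta^{\rm sg}=\tfrac12\sum_e|\sin\varphi_e^*|\,(\gamma_{y,v})_{ie}\,(\gamma_{z,u}\bar u_0)_e^2 .
$$

**Theorem 3 (Second-Order Accuracy).** Let $\bar u=\varepsilon\bar u_0$ with $\varepsilon\to0$, and make the standard choice for the sweeps.

(i) The true peak of $|y_i|$ and the one-sweep bound $\max(\overline J_c^1,\overline J_{-c}^1)$ both equal $\gamma\varepsilon+|\beta^+-\beta^-|\,\varepsilon^2+o(\varepsilon^2)$.

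(ii) If each $\psi_e$ may be multiplied by a measurable factor $\vartheta_e(t)\in[0,1]$, the peak is at least $\gamma\varepsilon+\max(\beta^+,\beta^-)\,\varepsilon^2-O(\varepsilon^3)$.

(iii) For every $\bar z$ satisfying (3a), entry $i$ of the left side of (3b) is at least $\gamma\varepsilon+\beta^{\rm sg}\varepsilon^2-O(\varepsilon^3)$. Moreover, $\beta^{\rm sg}\ge2\max(\beta^+,\beta^-)$.

*Proof.* (i) Each $g_{u,j}$ is analytic and, by Lemma 1, not identically zero. By (9), the indicator of the set $\{|g_{u,j}|\le w_j\}$ therefore tends to zero almost everywhere. Off this set, $U_j^1=\{\varepsilon u_j^\circ\}$. Both endpoints of $\int g_u^TU^1$ thus differ from $\gamma\varepsilon$ by at most

$$
2\varepsilon\sum_j\int_{\{|g_{u,j}|\le w_j\}}w_j=o(\varepsilon^2),
$$

by dominated convergence. Likewise, the endpoints of $Z^1/\varepsilon$ converge boundedly to $z^\circ$. Since $\psi_e(s)=-\frac12s^2\sin\varphi_e^*+O(|s|^3)$, both endpoints of $J_c^1$ equal $\gamma\varepsilon+(\beta^+-\beta^-)\varepsilon^2+o(\varepsilon^2)$. Replacing $c$ by $-c$ exchanges $\beta^+$ and $\beta^-$. Now apply Theorem 2.

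(ii) Apply $\varepsilon u^\circ$ at ages up to $t$, and let $\vartheta_e$ be the indicator of $\{\kappa_e>0\}$. The bound $|z|\le\hat z\le\bar z$ persists. Hence $z$ differs from the linear response by $O(\varepsilon^2)$, uniformly in $t$. Letting $t\to\infty$ gives the output $\gamma\varepsilon+\beta^+\varepsilon^2+O(\varepsilon^3)$. The target $-c$ gives $\beta^-$.

(iii) Condition (3a) forces $\bar z\ge\varepsilon\gamma_{z,u}\bar u_0$, so $\gamma_\psi(\bar z)\bar z\ge\Psi(\varepsilon\gamma_{z,u}\bar u_0)$. Expanding $\Psi$ gives the first claim. By Lemma 1, the positive and negative parts of $g_{v,e}$ each integrate to $\frac12(\gamma_{y,v})_{ie}$. Together with $|z^\circ|\le\gamma_{z,u}\bar u_0$, this gives the second. ∎

**Remark 1.** Since $\psi_e'(0)=0$, the function $\vartheta_e(t)\psi_e$ obeys every closed sector bound and slope bound that $\psi_e$ obeys around the origin. Any certificate that is valid for all time-varying nonlinearities within such bounds therefore overestimates the peak by at least $\min(\beta^+,\beta^-)\varepsilon^2-o(\varepsilon^2)$. A single sweep removes this error.

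To obtain exactness at a fixed positive magnitude, we need two properties of the linearization. Theorem 5 will show that they hold almost always.

**Definition 4 (Regular network).** The network is *regular* if the following hold.

(R1) Among the nonzero eigenvalues of $A$, the largest real part is attained only by one simple real eigenvalue or by one pair of simple conjugate eigenvalues. These are poles of every entry of $C_y(sI-A)^{-1}B_u$.

(R2) Every entry of $C_ye^{At}B_u$ has only simple zeros on $t>0$.

For a regular network we take $-\alpha$ in Lemma 1 to be the real part in (R1). Condition (R2) says nothing about $t=0$, where the response to a distant bus vanishes to high order. The structure of the grid takes care of this point.

**Lemma 4.** There is $\tau_0>0$ such that $|g_{u,j}|>w_j$ on $(0,\tau_0]$, for every frequency target, every bus $j$ and all small $\varepsilon$.

*Proof.* We may assume $c^Tx=\omega_i$. Column $B_j$ of $B_u$ is a positive multiple of the coordinate vector of $p_j$ if $j$ is a generator, and of $\delta_j$ if $j$ is a load. In the directed graph of the off-diagonal entries of $A$, let $r$ be the distance from this coordinate to $\omega_i$. It is finite because the grid is connected.

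The only negative arcs are $\delta_l\to\omega_l$ and $\omega_l\to p_l$ with $l\in\mathcal G$. A path can enter such a $\delta_l$ only from $\omega_l$, and can leave $p_l$ only toward $\omega_l$. Hence no shortest path uses a negative arc. It follows that $c^TA^rB_j>0$, while $c^T|A|^sB_j=0$ for $s<r$. Thus $g_{u,j}(\tau)\ge\tau^r/C$ on some interval $(0,\tau_0]$ with $\tau_0\le1$.

The matrix $\hat A=|B_v||C_z|$ is nonzero only where $A$ is. Put $\lambda=\|\Lambda\|\le C\varepsilon\le1$. Expanding $\hat q$ in its Neumann series and using $|e^{At}|\le e^{|A|t}$, we obtain

$$
w_j(\tau)\le c^T\big(e^{(|A|+\lambda\hat A)\tau}-e^{|A|\tau}\big)B_j\le\lambda\,c^Te^{(|A|+\hat A)\tau}B_j\le C\varepsilon\tau^r
$$

for $\tau\le1$. This is less than $g_{u,j}(\tau)$ on $(0,\tau_0]$ for small $\varepsilon$. ∎

At large ages the adjoint need not be close to its linear approximation in relative terms. We therefore measure errors against the true adjoint, using the following estimates.

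**Lemma 5.** Let the network be regular, $c$ a frequency target and $\varepsilon$ small. The adjoint of any history satisfies

$$
\|\xi(s)\|\le Ce^{5\alpha(\tau-s)/4}\,\|\xi(\tau)\|\qquad(0\le s\le\tau), \tag{10}
$$

$$
\operatorname{meas}\{s\in[\tau,\tau+1]:\ s\ge\tau_0,\ |\sigma_j(s)|\le\eta\|\xi(s)\|\}\le C\eta\qquad(\tau,\eta\ge0). \tag{11}
$$

*Proof.* The adjoint stays in the orthogonal complement of the shift. Split this space into $A^T$-invariant subspaces $X_1\oplus X_2$, where $X_1$ belongs to the dominant eigenvalues in (R1). All norms are equivalent, so we may use a Euclidean norm in which $X_1\perp X_2$ and

$$
\langle\xi_1,A^T\xi_1\rangle=-\alpha\|\xi_1\|^2,\qquad \langle\xi_2,A^T\xi_2\rangle\le-(\alpha+\alpha')\|\xi_2\|^2
$$

for some $\alpha'>0$. Along (5),

$$
\tfrac{d}{d\tau}\|\xi_1\|\ge-\alpha\|\xi_1\|-C\varepsilon\|\xi\|,\qquad \tfrac{d}{d\tau}\|\xi_2\|\le-(\alpha+\alpha')\|\xi_2\|+C\varepsilon\|\xi\|. \tag{12}
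$$

The pole condition in (R1) implies that $c$ has a nonzero component in $X_1$ and that no $B_j^T$ vanishes on $X_1$. For nonzero $\xi_1\in X_1$, the vectors $\xi_1$ and $A^T\xi_1$ span $X_1$. Hence there are $\varrho,\theta>0$ such that

$$
|B_j^T\xi|+|B_j^TA^T\xi|\ge2\theta\|\xi\|\qquad\text{for all }j \tag{13}
$$

on the cone $\|\xi_2\|\le\varrho\|\xi_1\|$. By (12), this cone is forward invariant for small $\varepsilon$.

The unperturbed adjoint $e^{A^T\tau}c$ lies in the interior of the cone at some age $\tau_*>\tau_0$. By (R2) and compactness, it satisfies (13) with strict inequality on $[\tau_0,\tau_*]$, once $\theta$ is decreased. By continuous dependence, both facts hold for $\xi$ when $\varepsilon$ is small. Thus $\xi$ remains in the cone after $\tau_*$, and (13) holds for all $\tau\ge\tau_0$.

In the cone, $\|\xi\|$ is comparable to $\|\xi_1\|$, which decays at rate at most $\alpha+C\varepsilon\le5\alpha/4$. On $[0,\tau_*]$ the norm changes by a bounded factor. This proves (10).

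For (11) we may assume $\eta\le\theta$. Let $I\subset[\tau_0,\infty)$ be an interval containing a point $s_0$ with $|\sigma_j(s_0)|\le\eta\|\xi(s_0)\|$. Then (13) gives $|B_j^TA^T\xi(s_0)|\ge\theta\|\xi(s_0)\|$. We also have $\|\dot\xi\|\le C\|\xi\|$ and $|\dot\sigma_j-B_j^TA^T\xi|\le C\varepsilon\|\xi\|$. So if $I$ is shorter than a fixed constant, then throughout $I$,

$$
|\dot\sigma_j|\ge\tfrac12\theta\|\xi(s_0)\|,\qquad \|\xi\|\le2\|\xi(s_0)\| .
$$

The set in (11) therefore meets $I$ in measure at most $8\eta/\theta$. A bounded number of such intervals covers that set. ∎

We can now prove the main result.

**Theorem 4 (Necessary and Sufficient Condition).** For every regular network there are $\varepsilon_0,K,y_0>0$ with $K\varepsilon_0\le\frac12$ such that the following hold.

(i) Let $0<\varepsilon=\|\bar u\|\le\varepsilon_0$ and make the standard choice. For every frequency target and every $k\ge1$,

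$$
Y_c(\bar u)\in J_c^k,\qquad \overline J_c^k-\underline J_c^k\le(K\varepsilon)^{k+2}. \tag{14}
$$

The extremal is unique up to null sets, and it satisfies $|u_j|=\bar u_j$ almost everywhere.

(ii) Suppose $\min_i\bar y_i<y_0$. Then a nonzero $\bar u\ge0$ is admissible if and only if (8) holds with $k=\infty$ for some $\bar z$ and some cut-off. If all true frequency peaks are strictly below their limits, a finite $k$ suffices.

*Proof.* (i) The inclusion in (14) is Theorem 2. To bound the length, fix an extremal $(u,z)$ with adjoint $\xi$. It lies in all the tubes by Lemma 3. Let $\operatorname{wid}$ denote the largest length among the components of a tube, and set

$$
a_k=\sup_\tau\frac{\operatorname{wid}Q^k(\tau)}{e^{\alpha\tau/2}\|\xi(\tau)\|},\qquad b_k=\sup_\tau\frac{\operatorname{wid}Z^k(\tau)}{e^{\alpha\tau/2}},\qquad d_k=\varepsilon a_k+b_k .
$$

By (10), $\|\xi(\tau)\|\ge e^{-5\alpha\tau/4}/C$. Hence (9) gives $a_0\le C$, and so $d_0\le C\varepsilon$. We follow these widths through one sweep. No constant below depends on $k$.

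*Adjoint tubes.* For $\tilde z\in Z^k(\tau)$ and $\tilde q\in Q^k(\tau)$,

$$
\|f'(\tilde z)\tilde q-f'(z)q\|\le C\varepsilon\|\tilde q-q\|+\|\tilde z-z\|\,\|q\| .
$$

Therefore $\operatorname{wid}W^k(\tau)\le Cd_ke^{\alpha\tau/2}\|\xi(\tau)\|$. By (10),

$$
\int_0^\tau e^{-\alpha(\tau-s)}e^{\alpha s/2}\|\xi(s)\|\,ds\le C\|\xi(\tau)\|\int_0^\tau e^{\alpha(\tau+s)/4}\,ds\le Ce^{\alpha\tau/2}\|\xi(\tau)\| .
$$

It follows that

$$
a_{k+1}\le Cd_k,\qquad \operatorname{wid}S^{k+1}(\tau)\le Cd_ke^{\alpha\tau/2}\|\xi(\tau)\|. \tag{15}
$$

*Input tube.* Let $N_j^{k+1}=\{\tau>0:0\in S_j^{k+1}(\tau)\}$ be the set of undecided ages. The tube $U_j^{k+1}$ has width at most $2\varepsilon$ there and width zero at all other positive ages. By (9) and Lemma 4, $N_j^{k+1}\subset(\tau_0,\infty)$. On this set, $S_j^{k+1}$ contains both $0$ and $\sigma_j$, so $|\sigma_j|\le\operatorname{wid}S^{k+1}$. Now (11) and (15) give

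$$
\operatorname{meas}\big(N_j^{k+1}\cap[\tau,\tau+1]\big)\le Cd_ke^{\alpha\tau/2}. \tag{16}
$$

*Angle tube.* Summing (16) over unit intervals and using $|f'|\le C\varepsilon$,

$$
\operatorname{wid}Z^{k+1}(\tau)\le C\varepsilon\sum_{l=0}^\infty e^{-\alpha l}(d_k+b_k)e^{\alpha(\tau+l)/2}\le C\varepsilon d_ke^{\alpha\tau/2}.
$$

Thus $b_{k+1}\le C\varepsilon d_k$. Together with (15), this yields

$$
d_{k+1}\le C\varepsilon\,d_k,\qquad\text{and so}\qquad d_k\le(C\varepsilon)^{k+1}. \tag{17}
$$

*Value.* On $N_j^{k+1}$, (9) gives $|g_{u,j}|\le w_j\le C\varepsilon e^{-3\alpha\tau/4}$. Using (16) again,

$$
\operatorname{wid}J_c^{k+1}\le C\varepsilon^2d_k\sum_{l=0}^\infty e^{-\alpha l/4}+C\varepsilon b_{k+1}\le C\varepsilon^2d_k .
$$

This proves (14). By (16) and (17), the nested sets $N_j^k$ decrease to a null set. Outside that set the tubes determine the input of every extremal and force $|u_j|=\bar u_j$. The input determines $z$ by Theorem 2.

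(ii) Sufficiency is Theorem 1. For necessity, apply the constant input $\bar u$ or $-\bar u$. By Lemma 1, every frequency target satisfies

$$
Y_c(\bar u)\ge\frac{\varepsilon}{\Sigma}-C\varepsilon^2\ge\frac{\varepsilon}{2\Sigma}\qquad(\varepsilon\le\varepsilon_0). \tag{18}
$$

Put $y_0=\varepsilon_0/(2\Sigma)$. An admissible vector of norm at least $\varepsilon_0$ would remain admissible when scaled down to norm $\varepsilon_0$, which contradicts (18). So every admissible $\bar u$ is small. With the standard choice, the angle conditions in (8) hold already for $k=0$. For frequency targets, part (i) gives $\overline J_c^k\downarrow Y_c(\bar u)\le\bar c$. Both claims follow. ∎

It remains to show that regularity is the typical case.

**Theorem 5 (Genericity).** Fix the connected graph, $\Phi$, $T$, $R$ and the equilibrium. The network is regular for Lebesgue-almost every positive $(M,D)$.

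*Proof.* Let $H(s)=L+\operatorname{diag}\zeta(s)$, where

$$
\zeta_j(s)=M_js^2+D_js+\frac{s}{R_j(1+T_js)}\ \text{ for generators},\qquad \zeta_j(s)=D_js\ \text{ for loads}.
$$

Let $\Gamma_{ij}$ be the cofactors of $H$, and put $T_j=0$ for loads. Eliminating $\omega$ and $p$ shows that $\det(sI-A)$ is a nonzero constant multiple of $\det H(s)\prod_j(1+T_js)$. It also shows that the transfer function from $u_j$ to $y_i$ is

$$
G_{ij}(s)=\frac{s\,\Gamma_{ij}(s)}{(1+T_js)\det H(s)}. \tag{19}
$$

The parameters violating (R1) form a semialgebraic set, and those violating (R2) form a $\sigma$-compact set. Both are measurable, so we may use Fubini's theorem.

*Step 1: every mode is a pole.* Let $\Omega=\{s\in\mathbb C:\ s\prod_j(1+T_js)\ne0\}$ and fix $M$. We claim that for almost every $D$, each nonzero eigenvalue of $A$ lies in $\Omega$ and is not a zero of any cofactor.

The polynomial $\chi(\zeta)=\det(L+\operatorname{diag}\zeta)$ on $\mathbb C^n$ is irreducible. Indeed, it has degree one in each variable, so a factorization would split the buses into two groups. Some line $\{j,l\}$ joins these groups. The coefficient in $\chi$ of the product of all the other variables is $(\zeta_j+L_{jj})(\zeta_l+L_{ll})-L_{jl}^2$. This does not factor, since $L_{jl}\ne0$.

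Each cofactor of $L+\operatorname{diag}\zeta$ has lower degree than $\chi$, and is nonzero at $\zeta=0$ by the matrix-tree theorem. Its common zeros with $\chi$ therefore form an algebraic set of dimension at most $n-2$. The map $(s,D)\mapsto(s,\zeta(s))$ is an algebraic automorphism of $\Omega\times\mathbb C^n$. So the pairs $(s,D)$ with $\det H=\Gamma_{ij}=0$ form a set of dimension at most $n-1$. Its projection to $D$ lies in a proper algebraic subset, whose real points form a null set.

Now let $s=-1/T_j$. For an eigenvector with this eigenvalue, the governor equations force $\delta_l=0$ at all generators with $T_l=T_j$. The remaining angles lie in the kernel of the corresponding principal submatrix of $H(s)$. Its determinant is a nonzero polynomial in $D$. Off the zero set of that polynomial we get $\delta=0$, and then $\omega=p=0$. This proves the claim. By (19), every nonzero eigenvalue is then a pole of every $G_{ij}$.

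*Step 2: the real parts are distinct.* Fix a generator $i$ and all parameters except $a=M_i$ and $b=D_i$. Taking a Schur complement gives

$$
\det H=s\,\Gamma_{ii}(s)\,\big(as+b+F(s)\big),\qquad G_{ij}=\frac{\Pi(s)}{as+b+F(s)}. \tag{20}
$$

Here $F$ and $\Pi$ are real rational functions independent of $(a,b)$. We have $F(\infty)=0$, and $\Pi\not\equiv0$ by Lemma 1.

Fix $a$ and put $\Theta(s)=-as-F(s)$. This map is injective near infinity. Unless $b$ is one of its finitely many critical values, the roots $s_1(b),\dots,s_d(b)$ of $\Theta(s)=b$ are simple and locally analytic in $b$.

These functions are linearly independent. Suppose that $\sum_l\lambda_ls_l(b)=0$ on an interval. Move $s_1$ to infinity along a complex path that avoids the poles of $\Theta$ and the preimages of its critical values. Continue all the roots along $b=\Theta(s_1)$, so that the relation persists. The other roots stay distinct from $s_1$, and hence stay bounded by injectivity near infinity. Thus $\lambda_1=0$, and the same holds for every index.

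On a real interval of noncritical values, conjugation permutes the roots in a fixed way. Equality of the real parts of two distinct, nonconjugate roots is then a nontrivial linear relation. It can hold for only countably many $b$. By Step 1 and (20), for almost every $(M,D)$ the nonzero eigenvalues are roots of $\Theta(s)=b$, with the same multiplicities. So (R1) holds almost everywhere.

*Step 3: the zeros are simple.* Let $h(t,a,b)$ be the impulse response of $G_{ij}$. It is real analytic for $a>0$ and all real $t$ and $b$. It equals $\frac1{2\pi\mathrm i}\oint e^{st}G_{ij}\,ds$ over a large circle. By (20), $\partial_aG_{ij}=s\,\partial_bG_{ij}$, and therefore

$$
\partial_ah=\partial_t\partial_bh. \tag{21}
$$

For fixed $t,a>0$, the function $b\mapsto h(t,a,b)$ is not identically zero. To see this, fix a circle that encloses the poles of $\Pi$ and $F$ and outside which $\Theta$ is injective. Let $b\to-\infty$. The integral over this circle tends to zero. Outside it there is a single pole $s(b)\to+\infty$, whose residue $\Pi(s)e^{st}/(a+F'(s))$ is unbounded.

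For $a,b>0$, every zero of $h$ in $t$ has finite order, by Lemma 1. Consider a zero of order $r\ge2$ at a positive time. Near this point, the equation $\partial_t^{r-1}h=0$ defines an analytic graph $t=\vartheta(a,b)$ over a disc. The graph contains all nearby zeros of order $r$. Suppose that $h,\partial_th,\dots,\partial_t^{r-2}h$ vanished on the whole graph. Then locally $h=(t-\vartheta)^r\tilde h$, with $\tilde h$ analytic and nonzero. Comparing the coefficients of $(t-\vartheta)^{r-2}$ in (21) gives

$$
r(r-1)\,\tilde h\,\partial_b\vartheta=0 .
$$

So $\vartheta$ would be independent of $b$, and $h(t,a,\cdot)$ would vanish on an interval for some $t,a>0$. This contradicts the previous paragraph.

Hence one of these analytic functions is not identically zero on the graph, and the nearby zeros of order $r$ occur only for a null set of $(a,b)$. Countably many such neighborhoods cover all multiple zeros at positive times. So (R2) holds almost everywhere. ∎

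## V. Computation of the Disturbance Bound

Even before any sweep, the enclosure improves the convex program of [1] at no extra cost.

**Corollary 1.** For $|\varphi^*|+\bar z\le\pi$, condition (3b) may be replaced by the weaker condition $\gamma_{y,u}\bar u+\gamma_{y,v}\widetilde\Psi(\bar z)\le\bar y$, where

$$
\widetilde\Psi_e(r)=\max\big\{\tfrac12\Psi_e(r),\ \cos\varphi_e^*\,(r-\sin r)\big\}.
$$

This condition is convex in $(\bar u,\bar z)$.

*Proof.* By symmetry assume $\varphi_e^*\ge0$. On $[-\bar z_e,\bar z_e]$, the derivative $\psi_e'$ is positive only between $-2\varphi_e^*$ and $0$. The range of $\psi_e$ is therefore $[-\Psi_e(\bar z_e),\max\{0,\psi_e(-\bar z_e)\}]$, which has radius $\widetilde\Psi_e(\bar z_e)$. Its midpoint contributes nothing to $J_c^0$, because $\int g_v=0$. Theorem 1 now applies. Both terms in the maximum are convex and at most $\Psi_e$. ∎

The next corollary converts (14) into an error bound for the largest disturbance in a given direction.

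**Corollary 2.** Let the network be regular and $\min_i\bar y_i<y_0$. Fix $\bar u_0\ge0$ with $\|\bar u_0\|=1$. Let $\mu^*$ be the supremum of the $\mu$ for which $\mu\bar u_0$ is admissible. Let $\mu_k$ be the supremum of the $\mu\le\varepsilon_0$ accepted by (8) after $k\ge1$ sweeps with the standard choice. Then

$$
0\le\mu^*-\mu_k\le C(K\mu^*)^{k+2}.
$$

*Proof.* The proof of Theorem 4 gives $\mu^*\le\varepsilon_0$. Let $0<\mu<\mu'\le\varepsilon_0$ and let $c$ be a frequency target. Multiply the maximizing input for $\mu\bar u_0$ by $\mu'/\mu$. By (18), the term $\int g_u^Tu$ increases by at least $(\frac1{2\Sigma}-C\mu)(\mu'-\mu)$. By (4), the signal $z$ changes by at most $C(\mu'-\mu)$, so the nonlinear term changes by at most $C\mu'(\mu'-\mu)$. Thus

$$
Y_c(\mu'\bar u_0)-Y_c(\mu\bar u_0)\ge(\mu'-\mu)/C .
$$

For $\mu<\mu^*$, let $\mu'\uparrow\mu^*$. Then (14) gives $\overline J_c^k\le\bar c-(\mu^*-\mu)/C+(K\mu^*)^{k+2}$ at $\mu\bar u_0$. This proves the upper bound. The lower bound is Theorem 1. ∎

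Finally, the sweeps can be carried out on a time grid without losing their guarantee. We treat as given the integrals of the impulse responses and of their absolute values over grid cells and tails, their ranges on the cells, and the constants in (9) and Lemma 4.

**Proposition 1.** In the setting of Theorem 4(i), let $0<\eta<\frac12$. An interval of length at most $C\varepsilon\eta$ containing $Y_c(\bar u)$ can be computed in $O(\log\frac1\eta)$ sweeps. Each sweep consists of pointwise operations and $O(\ell(n+\ell))$ scalar discrete convolutions of length at most $C\eta^{-1}\log\frac1\eta$.

*Proof.* Use cells of length $\eta$ up to the first grid point $t_f\ge\frac2\alpha\log\frac1\eta$, and tubes that are constant on cells. Beyond $t_f$, keep $U^0$ and $Z^0$. The tubes $Q$ and $S$ are not needed there. Initialize $Q$ from (9), and replace $g_u$ and $g_v$ in (7) by their ranges on each cell. On cells inside $[0,\tau_0]$, fix the sign of the input by Lemma 4.

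When $\tau$ and $s$ each range over one cell, $\tau\pm s$ meets at most two adjacent cells. In (7), replace the tube at $\tau\pm s$ by the convex hull of its values on these cells, with $W=\{0\}$ at negative ages. The integrals become discrete convolutions, and the extremal remains enclosed.

Adjacent intervals of each tube intersect, because $z$, $q$ and $\sigma$ are continuous. The width of a hull is therefore at most the sum of the two widths. The ranges of $g_u$ and $g_v$, and the cell adjoining age zero, add at most $C\eta e^{-\alpha\tau}$ to the widths of $Q$ and $S$. The cell containing $\tau_0$ and the ages beyond $t_f$ add at most $C\eta e^{\alpha\tau/2}$ to the measure in (16). Beyond $t_f$ we also have $\operatorname{wid}Z^0\le C\varepsilon\eta e^{\alpha\tau/2}$.

With $a_k$ now a supremum over $[0,t_f)$, the proof of (17) gives $d_{k+1}\le C\varepsilon(d_k+\eta)$. Using $\|g_u(\tau)\|\le Ce^{-\alpha\tau}$, we also get $\operatorname{wid}J_c^{k+1}\le C\varepsilon(d_k+\eta)$. For small $\varepsilon$ the contraction factor is at most $\frac12$, so $k=\lceil\log_2\frac1\eta\rceil$ suffices. ∎

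## VI. Example: Single Machine Infinite Bus

Consider the example of [1],

$$
\ddot\delta+1.2\,\dot\delta+0.8\sin\delta=0.2+u,
$$

with $y=\dot\delta$ in rad/s. Put $\alpha=0.6$, $k_0=\sqrt{0.6}$, $\nu=\sqrt{k_0-\alpha^2}$ and $r=e^{-\alpha\pi/\nu}$. Then

$$
h_u(t)=e^{-\alpha t}\frac{\sin\nu t}{\nu},\qquad g_u=\dot h_u,\qquad g_v=-0.8\,g_u .
$$

This system has an infinite bus and no governor, so it is not of the form (1). However, Theorems 1–3 and Corollary 1 use only three facts about the linear part: exponential decay, $g_u\not\equiv0$ and $\int g_v=0$. All three hold here.

The input $u^\circ$ switches at age $\tau_1=\nu^{-1}\arctan(\nu/\alpha)$, and at intervals of $\pi/\nu$ beyond it. The gains are

$$
\gamma_{y,u}=\frac{2h_u(\tau_1)}{1-r}\approx1.118,\qquad \gamma_{z,u}=\frac{1+r}{k_0(1-r)}\approx1.437 .
$$

At each switch the linear response is at rest at $\pm\gamma_{z,u}$. At time $t$ after a switch, it equals plus or minus

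$$
z_1(t)=k_0^{-1}-(\gamma_{z,u}+k_0^{-1})\,e^{-\alpha t}\big(\cos\nu t+\tfrac\alpha\nu\sin\nu t\big).
$$

Let $I(t)=\nu^{-1}\int_0^te^{\alpha s}\sin(\nu s)\,z_1(s)^2\,ds$. This integral is elementary, with $I(\tau_1)\approx1.001$ and $I(\pi/\nu)\approx30.35$. Summing over the half-periods gives

$$
\beta^+=0.1\,k_0h_u(\tau_1)\Big[I(\tau_1)+\frac{r^2\,I(\pi/\nu)}{1-r^2}\Big]\approx0.045,\qquad \beta^-=0.1\,k_0h_u(\tau_1)\,\frac{r\,I(\pi/\nu)}{1-r^2}\approx0.067 .
$$

The table lists the coefficient of $\bar u^2$ that each bound adds to the linear term $\gamma_{y,u}\bar u$ as $\bar u\to0$.

| Bound on the frequency deviation | Coefficient of $\bar u^2$ (rounded) |
|---|---|
| Theorem 3 of [1] | $0.231$ |
| Corollary 1 | $0.115$ |
| Lower limit for the certificates in Remark 1 | $0.067$ |
| One sweep | $0.022$ |
| True peak | $0.022$ |

In this example, the allowance that [1] makes for the nonlinearity is about ten times its true second-order effect.

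## VII. Conclusion

The small-gain certificate of [1] can be refined by repeatedly fixing the worst disturbance wherever its sign is known. For connected lossless networks with equilibrium line angles below $\pi/2$, the resulting tests are valid at every magnitude and accept everything that the original accepts. For almost all inertia and damping coefficients and sufficiently tight frequency limits, they converge geometrically to the exact disturbance bound.

The thresholds $\varepsilon_0$ and $y_0$ depend on the network and may be small. We have not estimated them, and we have not run the method on the IEEE test cases. The two-sided bounds of Theorem 2 do not need these thresholds, so the remaining gap can be read off in any computation to which that theorem applies. Whether a comparably simple test is exact on the whole region (3a) remains open.
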